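\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\title{A Lattice of Reconstructions for Noisy Adaptive Data\\ on Sets of Positive $\mu$-Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample whose density and noise vary with the local feature size can fit many shapes of different topology, and no global scale parameter runs through them all. We show that these shapes have a small common description. Fix $0<\mu\le1$ and $0<\eps\le2^{-24}\mu^4$. From $n$ points in $\R^k$ we compute, in time polynomial in $n$, $k$ and the bit length, a poset with at most $n-1$ elements that assigns a simplicial complex to each of its order ideals. Every compact set of positive $\mu$-reach of which the input is a noisy $\eps$-sample, relative to its local $\mu$-feature size, is homotopy equivalent to one of these complexes. That complex has no more vertices than the smallest $\eps$-sample of the set. Conversely, every ideal is realized by such a set, with the weaker constants $\mu/8$ and $O(\eps/\mu^2)$. No length scale, normals or intrinsic dimension are supplied.

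For closed smooth manifolds of known fixed dimension and small $\eps$, we compute the homotopy type of a coarsest fitting manifold: every manifold that fits the data is itself a noisy $O(\sqrt\eps)$-sample of it. We also show that, for $\mu\le1/3$, every finite poset occurs below a top element, and that it is NP-hard to decide whether a fitting set has a prescribed Euler characteristic. If the local $\mu$-feature size is replaced by the weak local feature size, homology cannot be inferred even when that function is given.
\end{abstract}

\section{Introduction}

To infer topology from a point sample one has to decide which gaps between the points are artifacts of sampling and which belong to the hidden space. If the sampling error is small compared with a \emph{global} feature size, a single threshold makes this decision. The threshold may be unknown, but one can sweep through its values and list the candidate answers, as in the multiscale methods of Chazal, Cohen-Steiner and Lieutier~\cite{CCL09}, Guibas and Oudot~\cite{GO08}, and Chazal and Oudot~\cite{CO08}. If the error is small only compared with a \emph{local} feature size~\cite{AB99}, the unknown is a whole function, and there is nothing to sweep.

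Dey, Dong and Wang~\cite{DDW} showed how to find a suitable function when the sample is noise-free and lies on a smooth manifold of known dimension. They use estimated normals to select a \emph{lean set} of midpoints near the medial axis. The distance to this set guides both a sparsification of the sample and the choice of complexes. They left two questions open: whether noise can be handled without a parameter giving its extent, and whether lean sets can be computed efficiently for compact sets in high dimensions. Other work on adaptive samples takes the scale function as given. Chazal and Lieutier~\cite{CL08} treat noisy manifolds using radii proportional to the true local feature size. Cavanna and Sheehy~\cite{CS} treat compact sets, given a sample of the landmark set that defines the feature size. The parameter-free denoising guarantee of Buchet et al.~\cite{BDWW} is for non-adaptive samples.

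Both questions meet the same obstacle, which is that the answer is no longer unique. Consider a well-sampled curve with many narrow necks, far from each other. Once the hidden space may be a graph, each neck can be read either as an open passage or as a junction blurred by noise. These choices are independent, so the number of candidates is exponential in the number of necks. Features that lie close together, on the other hand, constrain each other.

Our main result, Theorem~\ref{thm:main}, determines this ambiguity up to the constants in the sampling condition. All constraints turn out to be implications: \emph{if an empty ball is an artifact, so is every empty ball contained in a fixed dilate of it}. We apply this rule to a lean set made of centers of low-dimensional Delaunay simplices, which needs no normals. The consistent choices form a distributive lattice, represented by a poset with at most $n-1$ elements. Every fitting set of positive $\mu$-reach yields a consistent choice, that choice determines its homotopy type, and every consistent choice is realized. For fixed $\mu$ the computation is polynomial in the ambient dimension.

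The lattice can be searched without being listed. Betti numbers are supermodular on it, so their maxima can be found in polynomial time. For locally uniform samples, the correct element is generated by the nearest-neighbor pairs. For manifolds of known dimension, a parallel argument shows that there is a coarsest fitting manifold (Theorem~\ref{thm:manifold}). This removes the need to know the extent of the noise, unless the hidden manifold is itself a noisy copy of a manifold of another homotopy type. Section~\ref{sec:limits} shows that arbitrary posets are needed and that $\mu>0$ cannot be dropped.

We rely on several known ideas. The stability of approximate critical points is from~\cite{CCL09}. The separation of critical points into those near a smooth surface and those near its medial axis is due to Dey, Giesen, Ramos and Sadri~\cite{DGRS}. The distance to a lean set and the greedy decimation come from~\cite{DDW}, which builds on~\cite{FR02}. We avoid high-dimensional simplices by Maurey's sampling argument~\cite{Pisier}, in the spirit of coresets for balls~\cite{BC08}. To our knowledge the poset, and the classification it provides, are new.

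\section{Sparsification}

\paragraph*{Distance function, feature size, and models.}
All compact sets are nonempty, and $B(x,r)$ is a closed ball. For a compact $A\subset\R^k$, let $d_A$ be the distance to $A$ and let $\Pi_A(x)$ be the set of points of $A$ nearest to $x$. For $x\notin A$ put
\[
g_A(x)=\dist(x,\conv\Pi_A(x))/d_A(x).
\]
This is the norm of the generalized gradient of $d_A$~\cite{Lieu04}. The \emph{$\mu$-medial axis}~\cite{CCL09} is $\Ax_\mu(A)=\{x\notin A: g_A(x)<\mu\}$. We measure the \emph{local $\mu$-feature size} by
\[
f^\mu_A(x)=\inf\{\,|x-c|+d_A(c): c\in\Ax_\mu(A)\,\},\qquad x\in\R^k,
\]
with $\inf\emptyset=\infty$. This function is $1$-Lipschitz, is at least $d_A$, and equals $d_A$ on $\Ax_\mu(A)$. On $A$ it lies between the distance to $\Ax_\mu(A)$ and twice that distance. In particular $f^1_A$ is the usual local feature size up to a factor of two. Values $\mu<1$ allow corners and branching. The function $f_A^\mu$ is positive exactly when $A$ has positive $\mu$-reach.

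\begin{definition}
A compact set $X$ is a \emph{$(\mu,\eps)$-model} of a compact set $P$ if $f=f^\mu_X$ is positive, $d_P\le\eps f$ on $X$, and $d_X\le\eps f$ on $P$.
\end{definition}

Thus $P$ is a noisy adaptive $\eps$-sample of $X$. It may be arbitrarily uneven, and the noise may be adversarial.

A \emph{scale} is a positive $1$-Lipschitz function on $\R^k$, or the constant $\infty$. If $h\ge\min(d_A,d_{A'})$ is a scale, then
\begin{equation}\label{eq:close}
d_{A'}\le\eps h\text{ on }A\ \text{ and }\ d_A\le\eps h\text{ on }A'
\quad\Longrightarrow\quad |d_A-d_{A'}|\le2\eps h\text{ on }\R^k.
\end{equation}
Indeed, if $d_A(x)\le d_{A'}(x)$ and $a\in\Pi_A(x)$, the difference at $x$ is at most $\eps h(a)\le\eps(h(x)+d_A(x))$. So every model satisfies $|d_P-d_X|\le2\eps f$.

\begin{assumption}\label{ass}
The input is a set $P$ of $n\ge2$ points of $\R^k$ with rational coordinates. The constants $0<\mu\le1$ and $0<\eps\le2^{-24}\mu^4$ are rational. We put
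\[
\Lambda=\frac{\mu^2}{2^{12}\eps}\ge\frac{2^{12}}{\mu^2},\qquad
\gamma=\frac{\mu^2}{2^{10}},\qquad \alpha=\frac4\Lambda\le\gamma,\qquad \rho=16\eps=\gamma\alpha .
\]
\end{assumption}

The constants $\mu$ and $\eps$ are dimensionless. They specify the class of models and carry no information about lengths.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, one can compute a poset with at most $n-1$ elements, in time $n^{O(1/\mu^2)}$ times a polynomial in the input length. Given an order ideal $I$ of it, one can compute within the same bound a set $Q_I\subseteq P$ and a ball centered at each point of $Q_I$. The union $X_I$ and the nerve $K_I\simeq X_I$ of these balls have the following properties.
\begin{enumerate}
\item Every $(\mu,\eps)$-model $X$ of $P$ determines an ideal $I(X)$ with $X\simeq K_{I(X)}$.
\item For such $X$, we have $|Q_{I(X)}|\le|S|$ for every nonempty finite $S$ with $d_S\le\eps f^\mu_X$ on $X$.
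\item For every ideal $I$, the set $X_I$ is a $(\mu/8,\,2^{16}\eps/\mu^2)$-model of $P$.
\end{enumerate}
\end{theorem}

We construct the poset and prove the third assertion in this section. The first two are proved in Section~\ref{sec:inference}.

We need some local versions of facts from~\cite{CCL09}. Let $x\notin A$, let $a_j\in A$, and let $u$ be a convex combination of the unit vectors $(x-a_j)/|x-a_j|$. Averaging the inequalities $|w+v|\le|w|+\langle w,v\rangle/|w|+|v|^2/(2|w|)$ for $w=x-a_j$ gives
\begin{equation}\label{eq:concave}
d_A(x+v)\le\max_j|x-a_j|+|u||v|+\frac{|v|^2}{2d_A(x)}.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:slope}
Let $x\notin A$ and $\nu,t>0$. If $d_A(y)-d_A(x)<\nu t$ whenever $|y-x|=t$, then some $y\in\Ax_\nu(A)$ satisfies $|y-x|<t$ and $d_A(y)\ge d_A(x)$.
\end{lemma}

\begin{lemma}\label{lem:stable}
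Let $0<\nu\le1$, $r=d_A(z)>0$ and $g_A(z)\le\nu/2$. If $|d_A-d_{A'}|<\nu^2r/16$ on $B(z,r/2)$, then $f^\nu_{A'}(z)\le3r$.
\end{lemma}

\subsection{Lean set}

Let $m=\lceil6/\mu^2\rceil$. For $\tau\subseteq P$, the Voronoi face $V(\tau)=\{x:\tau\subseteq\Pi_P(x)\}$ is a convex polyhedron. If it is nonempty, $d_P$ has a unique minimizer $z(\tau)$ on it, the center of the smallest empty sphere through $\tau$. We write $r_z=d_P(z)$.

\begin{definition}
The \emph{lean set} $L$ consists of the points $z=z(\tau)$ with $2\le|\tau|\le m$ and $\dist(z,\conv\tau)\le\mu r_z/2$.
\end{definition}

Every $z\in L$ has $r_z>0$ and $g_P(z)\le\mu/2$. The midpoint of any pair whose open diametral ball misses $P$ is in $L$. Although $m$ does not depend on $k$, the lean set comes close to approximate critical points of every index.

\begin{proposition}\label{prop:lean}
Let $x\in\Ax_{\mu/4}(P)$ and $r=d_P(x)$. There is $z\in L$ with $|x-z|\le r/2$ and $\frac{\sqrt3}2r\le r_z\le r$.
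\end{proposition}
\begin{proof}
Some probability distribution on $\Pi_P(x)$ has its mean within $\mu r/4$ of $x$, and its variance is at most $r^2$. The average $b$ of $m$ independent draws satisfies
$\mathbb E|b-x|^2\le\mu^2r^2/16+r^2/m\le\mu^2r^2/4$.
Fix an outcome with $|b-x|\le\mu r/2$. Let $\tau$ be the set of points drawn, which has at least two elements, and let $v$ be the mean squared distance of the draws from $b$. Then
\[
d_P(y)^2=|y-b|^2+v\qquad\text{for all }y\in V(\tau).
\]
Hence $z=z(\tau)$ is the projection of $b$ onto $V(\tau)$. Since $x\in V(\tau)$, we get $|x-z|\le|x-b|\le r/2$ and $r^2\ge r_z^2\ge v\ge\frac34r^2$. Finally,
$|z-b|^2/r_z^2=1-v/r_z^2\le1-v/r^2\le\mu^2/4$, so $z\in L$.
\end{proof}

\subsection{Linear-size poset}

\begin{definition}
A point $z\in L$ \emph{forces} $w\in L$ if $B(w,r_w)\subseteq B(z,\Lambda r_z)$, that is, if $|z-w|+r_w\le\Lambda r_z$. A \emph{feature} is a strongly connected component of the resulting directed graph. One feature lies below another if it can be reached from it. An \emph{ideal} is a subset of $L$ that contains every point forced by one of its members.
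\end{definition}

We identify ideals with the order ideals of the poset of features. They form a distributive lattice under union and intersection. An ideal lists the empty balls that are to be treated as artifacts.

\begin{proposition}\label{prop:size}
There are at most $n-1$ features.
\end{proposition}
\begin{proof}
From each feature choose a point $z=z(\tau)$ as in the definition of $L$, and fix $p\in\tau$. Since $\conv\tau$ meets $B(z,r_z/2)$, some $q\in\tau$ has $\langle p-z,q-z\rangle\le r_z^2/2$. Assign the edge $pq$ to the feature. Its length lies in $[r_z,2r_z]$.

Suppose the edges of two different features, chosen from $z$ and $z'$, have lengths $\ell\ge\ell'$ and have endpoints within $2\ell$ of each other. Then $|z-z'|+\max(r_z,r_{z'})\le5\ell$ and $\min(r_z,r_{z'})\ge\ell'/2$. As $z$ and $z'$ do not both force each other, $\ell'<10\ell/\Lambda<\ell/4$.

Insert the edges into the vertex set $P$ by nondecreasing length. We claim that no cycle appears, and that the Euclidean diameter of each component is at most twice its longest edge. When an edge of length $\ell$ is inserted, the induction hypothesis and the preceding paragraph show that the components of its endpoints have diameter less than $\ell/2$. So they are distinct, and their union has diameter at most $2\ell$. The edges therefore form a forest.
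\end{proof}

The \emph{lean feature size} of an ideal $I$ is the scale
\[
F_I(x)=\min_{w\in L\setminus I}\,(|x-w|+r_w),\qquad F_L\equiv\infty .
\]
It satisfies
\begin{equation}\label{eq:F}
F_I\ge d_P,\qquad F_I(w)=r_w\ \ (w\in L\setminus I),\qquad F_I(z)>\Lambda r_z\ \ (z\in I).
\end{equation}
The last inequality just says that $I$ is an ideal. We say that a scale $h$ \emph{fits} $I$ if $h\le F_I$ and $h(z)\ge\Lambda r_z$ for all $z\in I$. In particular $F_I$ fits $I$.

\begin{proposition}\label{prop:band}
If $h$ fits $I$, then $g_P\ge\mu/4$ wherever $2h/\Lambda\le d_P\le F_I/2$.
\end{proposition}
\begin{proof}
Let $x\in\Ax_{\mu/4}(P)$ and $r=d_P(x)$, and take $z$ from Proposition~\ref{prop:lean}. If $z\notin I$, then $F_I(x)\le3r/2$, so $r>F_I(x)/2$. If $z\in I$, then $\frac{\sqrt3}2\Lambda r\le h(z)\le h(x)+r/2$, so $r<2h(x)/\Lambda$.
\end{proof}

\subsection{Computations for sparsification}

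Each of the $O(n^m)$ sets $\tau$ is processed by two convex quadratic programs, which take polynomial time~\cite{KTK}. Comparing all pairs of lean points then gives the poset. For an ideal $I\ne L$ we run the decimation of~\cite{DDW} with the function $F_I$.

\begin{algorithm}[h]
\caption{{\sc Realize}$(P,I)$}
\begin{algorithmic}[1]
\STATE $Q_I:=\emptyset$; list $P$ by nonincreasing value of $F_I$
\WHILE{the list is not empty}
\STATE add its first point $q$ to $Q_I$, and delete from the list all points of $B(q,\rho F_I(q))$
\ENDWHILE
\STATE return the balls $B(q,\alpha F_I(q))$, $q\in Q_I$
\end{algorithmic}
\end{algorithm}

For $I=L$ we return one ball, centered at a point of $P$ and containing $P$. Its feature size is infinite, so it is a model. This establishes the running times in Theorem~\ref{thm:main}, and $K_I\simeq X_I$ by the nerve theorem.

Let $I\neq L$ and $F=F_I$. Every $p\in P$ is within $\rho F(q)$ of some $q\in Q_I$. Distinct $q,q'\in Q_I$ satisfy $|q-q'|>\rho\max(F(q),F(q'))$. Moreover,
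\begin{equation}\label{eq:sandwich}
\{d_P\le3F/\Lambda\}\subseteq X_I\subseteq\{d_P\le5F/\Lambda\}.
\end{equation}
For the first inclusion, $|x-p|\le\frac34\alpha F(x)$ gives $|x-q|\le\frac34\alpha(F(q)+|x-q|)+\gamma\alpha F(q)$, and hence $|x-q|\le\alpha F(q)$. For the second, $|x-q|\le\alpha F(q)$ gives $|x-q|\le\frac{\alpha}{1-\alpha}F(x)$. By~\eqref{eq:F} and~\eqref{eq:sandwich}, the lean points covered by $X_I$ are exactly those of $I$.

\begin{proposition}\label{prop:sound}
For $I\ne L$ we have $f^{\mu/8}_{X_I}\ge F_I/3$.
\end{proposition}
\begin{proof}
Since $F$ is $1$-Lipschitz, it suffices to prove $d_{X_I}(c)\ge F(c)/3$ for $c\in\Ax_{\mu/8}(X_I)$. Put $r=d_P(c)$. By~\eqref{eq:F} and~\eqref{eq:sandwich}, $\frac34\alpha F(c)<r\le F(c)$. Take $p\in\Pi_P(c)$, so that $F(p)\le2F(c)$. Some $q_0\in Q_I$ satisfies
\[
|p-q_0|\le\frac{\rho}{1-\rho}F(p)\le3\gamma r,
\]
and so $R_0=|c-q_0|\le(1+3\gamma)r$.

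The points of $X_I$ nearest to $c$ lie on the segments from $c$ to those centers $q_j$ that minimize $|c-q|-\alpha F(q)$. With $R_j=|c-q_j|$, minimality gives $R_j-R_0\le\alpha(R_j+R_0)$. Hence $R_j\le(1+6\gamma)r$. Some convex combination of the vectors $(c-q_j)/R_j$ has norm less than $\mu/8$. For $|y-c|=t:=\mu r/8$, inequality~\eqref{eq:concave} now gives
\[
d_P(y)-r\le6\gamma r+\frac{\mu t}8+\frac{\mu t}{16}=\frac{15}{64}\mu t<\frac{\mu t}4 .
\]
Lemma~\ref{lem:slope} provides $y\in\Ax_{\mu/4}(P)$ with $|y-c|<r/8$ and $r\le d_P(y)\le9r/8$. As $F(y)\le\frac98F(c)$, we have $d_P(y)>3F(c)/\Lambda>2F(y)/\Lambda$. Proposition~\ref{prop:band} then gives $d_P(y)>F(y)/2$, whence $F(c)<19r/8$. Therefore
\[
d_{X_I}(c)=R_j-\alpha F(q_j)\ge(1-\alpha)r-\alpha F(c)\ge F(c)/3.\qedhere
\]
\end{proof}

By~\eqref{eq:sandwich}, $P\subseteq X_I$ and $d_P\le(15/\Lambda)f^{\mu/8}_{X_I}$ on $X_I$. Since $15/\Lambda\le2^{16}\eps/\mu^2$, the third assertion of Theorem~\ref{thm:main} follows.

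\section{Homotopy inference}\label{sec:inference}

The lean feature size can be far larger than the feature size of a model $X$, so $X_I$ need not lie in a thin neighborhood of $X$. We connect the two through offsets of $P$ of varying radius.

\subsection{Scaled offsets}

The following variant of the isotopy lemma~\cite{Grove} is proved in Appendix~\ref{app:missing}. For constant radii, the retraction onto the set itself appears in~\cite{KSCRW}.

\begin{lemma}\label{lem:flow}
Let $0\le s_0\le s_1$ be functions on $\R^k$ with Lipschitz constants less than $\nu$, where $s_1\equiv\infty$ is allowed. Suppose $g_A\ge\nu$ on $\{s_0\le d_A\le s_1\}\setminus A$. Then $\{d_A\le s_0\}$ is a deformation retract of $\{d_A\le s_1\}$.
\end{lemma}

We combine it with the usual \emph{interleaving argument}. Suppose $A_1\subseteq A_2\subseteq A_3\subseteq A_4$, and that $A_1\hookrightarrow A_3$ and $A_2\hookrightarrow A_4$ are homotopy equivalences. Then $A_2\hookrightarrow A_3$ has both a left and a right homotopy inverse, so all the inclusions are homotopy equivalences.

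For a scale $h$, put $U(h)=\{d_P\le2h/\Lambda\}$.

\begin{proposition}\label{prop:U}
If $h$ fits $I$, then $U(h)\simeq X_I$.
\end{proposition}
\begin{proof}
If $I=L$, then $U(h)$ is $\R^k$ or, by Proposition~\ref{prop:band} and Lemma~\ref{lem:flow}, a deformation retract of $\R^k$. Otherwise~\eqref{eq:sandwich} gives
\[
U(h)\subseteq X_I\subseteq\{d_P\le5F_I/\Lambda\}\subseteq\{d_{X_I}\le5F_I/\Lambda\}.
\]
Note that $5/\Lambda<\mu/8$. Lemma~\ref{lem:flow} applies to the first and third sets by Proposition~\ref{prop:band}, and to the second and fourth by Proposition~\ref{prop:sound}. The interleaving argument finishes the proof.
\end{proof}

\subsection{The ideal of a model}

Let $X$ be a $(\mu,\eps)$-model of $P$ and $f=f^\mu_X$. Define
\[
I(X)=\{z\in L: r_z<f(z)/3\}.
\]
By Lemma~\ref{lem:stable},
\begin{equation}\label{eq:witness}
z\in I(X)\quad\Longrightarrow\quad |d_P(y)-d_X(y)|\ge\mu^2r_z/16\ \text{ for some }y\in B(z,r_z/2).
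\end{equation}

\begin{proposition}\label{prop:ideal}
The set $I(X)$ is an ideal, and $f/3$ fits it. If $h\le f$ is any scale with $|d_P-d_X|\le2\eps h$, then $I(X)=\{z\in L:r_z<h(z)/3\}$.
\end{proposition}
\begin{proof}
For $z\in I(X)$, \eqref{eq:witness} gives $\mu^2r_z/16\le2\eps(h(z)+r_z/2)$, that is, $128\Lambda r_z\le h(z)+r_z/2$. Hence $\Lambda r_z<h(z)/3$. Together with $h\le f$, this proves the last claim.

Now take $h=f$. Every $w\in L\setminus I(X)$ satisfies $|x-w|+r_w\ge|x-w|+f(w)/3\ge f(x)/3$ for all $x$. Putting $x=z\in I(X)$ shows that $z$ does not force $w$. So $I(X)$ is an ideal, $f/3\le F_{I(X)}$, and $f/3$ fits $I(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two assertions remain. Put $I=I(X)$. If $f\equiv\infty$, then $I=L$ and $X$ is a deformation retract of $\R^k$ by Lemma~\ref{lem:flow}, so $X\simeq K_L$. Otherwise let $s=2f/(3\Lambda)$. Since $|d_P-d_X|\le2\eps f\le s$,
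\[
X\subseteq\{d_P\le s\}\subseteq\{d_X\le2s\}\subseteq\{d_P\le3s\}.
\]
Lemma~\ref{lem:flow} applies to the first and third sets because $2s<f$. It applies to the second and fourth by Proposition~\ref{prop:band} with $h=f/3$, because $3s\le f/6\le F_I/2$. Thus $X\simeq\{d_P\le s\}=U(f/3)$, and Proposition~\ref{prop:U} gives $X\simeq K_I$.

For the size bound we may assume $I\ne L$, since $|Q_L|=1$. Map each $q\in Q_I$ first to a nearest point of $X$, and from there to a nearest point of $S$. The total displacement is at most $(2+\eps)\eps f(q)<7\eps F_I(q)$. Distinct points $q,q'\in Q_I$ are more than $16\eps\max(F_I(q),F_I(q'))$ apart, so the map is injective.
\end{proof}

For $I=I(X)$, Propositions~\ref{prop:sound} and~\ref{prop:ideal} give
\[
\tfrac13f^\mu_X\le F_I\le3f^{\mu/8}_{X_I}.
\]
This replaces the sandwich theorem of~\cite{DDW}. Up to constants, the lean feature size dominates the feature size of every model with ideal $I$, and a model with the weaker constants attains it.

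\subsection{Computations for topology inference}

Let $b_i$ denote the $i$-th Betti number over $\mathbb Z_2$. For fixed $i$, deciding whether at most $i+2$ of our balls meet is a semialgebraic problem in a bounded number of variables, since one can work in the affine hull of the centers. So $b_i(K_I)$ is computable in polynomial time. We can also optimize it over all ideals.

\begin{theorem}
The function $I\mapsto b_i(K_I)$ is supermodular. Under Assumption~\ref{ass}, for fixed $\mu$ and $i$, one can therefore compute in polynomial time a number that bounds $b_i(X)$ from above for all $(\mu,\eps)$-models $X$ of $P$ and is attained by a $(\mu/8,2^{16}\eps/\mu^2)$-model.
\end{theorem}
\begin{proof}
Let $U=U(F_I)$ and $U'=U(F_J)$. The scale $\max(F_I,F_J)$ fits $I\cup J$, and $\min(F_I,F_J)$ fits $I\cap J$. By Proposition~\ref{prop:U}, $U\cup U'\simeq K_{I\cup J}$ and $U\cap U'\simeq K_{I\cap J}$. The Mayer--Vietoris sequence in \v Cech cohomology for the closed sets $U,U'$ gives
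\[
b_i(K_I)+b_i(K_J)\le b_i(K_{I\cup J})+b_i(K_{I\cap J}).
\]
A supermodular function on the order ideals of a given poset can be maximized in polynomial time with polynomially many evaluations~\cite{Sch00}. Now apply Theorem~\ref{thm:main}.
\end{proof}

If the sample is locally uniform, the correct ideal can be read from the data. For $p\in P$, let $\ell(p)$ be the distance to a nearest other sample point, and let $w(p)$ be the midpoint of that pair. Then $w(p)\in L$ and $r_{w(p)}=\ell(p)/2$.

\begin{proposition}
Let $X$ be a $(\mu,\eps)$-model of $P$, and let $\kappa=\mu^2\Lambda/200\ge20$. Suppose that $\ell(p)<f_X^\mu(p)/2$ and $d_X(p)\le\kappa\ell(p)$ for all $p\in P$, and that $|x-p|\le\kappa\ell(p)$ whenever $x\in X$ and $p\in\Pi_P(x)$. Then $I(X)$ is the smallest ideal containing all the points $w(p)$.
\end{proposition}
\begin{proof}
We have $f_X^\mu(w(p))>2\ell(p)-\ell(p)/2=3r_{w(p)}$, so $w(p)\in I(X)$. Conversely, let $z\in I(X)$, put $r=r_z$ and $\delta=\mu^2r/16$, and take $y$ from~\eqref{eq:witness}. If $d_X(y)\ge d_P(y)+\delta$, choose $p\in\Pi_P(y)$; then $d_X(p)\ge\delta$. Otherwise choose $x\in\Pi_X(y)$ and $p\in\Pi_P(x)$; then $|x-z|\le2r$ and $\delta\le|x-p|\le3r$. In both cases $|p-z|\le5r$ and $\ell(p)\ge\delta/\kappa$. So $w=w(p)$ satisfies $\Lambda r_w\ge6.25r$ and $|w-z|+r\le r_w+6r\le\Lambda r_w$. Thus $w$ forces $z$.
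\end{proof}

\section{Noisy data on manifolds}

In this section a \emph{$d$-manifold} is a compact smooth $d$-dimensional submanifold of $\R^k$ without boundary, not necessarily connected, with $d\ge1$. No uniformity is assumed. Noise can imitate a small handle, so several $d$-manifolds may fit the same data. We show that all of them are perturbations of a single one.

\begin{theorem}\label{thm:manifold}
For every $d$ there are $C,\eps_0>0$ such that the following holds for each fixed $\eps\in(0,\eps_0]$. Suppose some $d$-manifold is a $(1,\eps)$-model of $P$. Then there is a $d$-manifold $M^*$ which is a $(1,C\sqrt\eps)$-model both of $P$ and of every $d$-manifold that is a $(1,\eps)$-model of $P$. A family of balls whose nerve is homotopy equivalent to $M^*$ can be computed from $P$ in polynomial time.
\end{theorem}

Constants in $O(\cdot)$ depend only on $d$ in this section. Say that an affine $d$-plane $T\ni p$ is \emph{$\delta$-good at $(p,R)$} if $d_T\le\delta R$ on $P\cap B(p,R)$ and $d_P\le\delta R$ on $T\cap B(p,R)$. The next lemma is a variable-scale form of constructions in~\cite{FIKLN,FMN}. It is proved in Appendix~\ref{app:glue}.

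\begin{lemma}\label{lem:glue}
Let $R\ge d_P$ be a finite scale, and let $\delta$ be sufficiently small in terms of $d$. Suppose every $p\in P$ has a $d$-plane that is $\delta$-good at $(p,R(p))$. Then some $d$-manifold $M^*$ satisfies $|d_P-d_{M^*}|\le O(\delta)R$ and $f^1_{M^*}\ge R/500$ on $\R^k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:manifold}]
Fix a rational $\theta\in[C_1\sqrt\eps,2C_1\sqrt\eps]$, with $C_1=C_1(d)$ large. Call $(p,t)$ \emph{flat} if a $d$-plane spanned by $p$ and $d$ other sample points is $\theta$-good at $(p,t)$. Let $G_p$ be the union of the intervals $[t/2,t]$ over all integer powers $t$ of two for which $(p,t)$ is flat. Flatness requires a sample point at distance between $t/2$ and $2t$ from $p$, so only $O(n)$ powers need testing. Each test involves $O(n^d)$ planes, and for each plane a semialgebraic condition in $d$ variables. So the sets $G_p$ are computable in polynomial time. Call a $1$-Lipschitz function $R$ on $P$ \emph{admissible} if $R(p)\in G_p$ for all $p$.

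\emph{Every manifold model gives an admissible function.} Let the $d$-manifold $M$ be a $(1,\eps)$-model. The function $f=f^1_M$ is finite, because $M$ is not convex. Let $t$ be the power of two in $[\sqrt\eps f(p),2\sqrt\eps f(p))$, and let $x\in\Pi_M(p)$. The distance $\lambda$ from $x$ to the medial axis is at least $f(p)/3$. We use the standard fact that, within distance $u\le\lambda/4$ of $x$, each point of $M$ is $O(u^2/\lambda)$-close to the tangent plane $T_xM$, and vice versa~\cite{GW04}. In $B(p,4t)$, both this error and the error between $M$ and $P$ are $O(\sqrt\eps\,t)$. Let $e_1,\dots,e_d$ be an orthonormal tangent basis at $x$. Then $p$ and the sample points nearest to $x+te_1,\dots,x+te_d$ span a plane that is $O(\sqrt\eps)$-good at $(p,t)$. For large $C_1$, it follows that $\sqrt\eps f$ is admissible.

\emph{There is a greatest admissible function.} We use the usual propagation for constraints closed under maximum~\cite{JC95}. Start with $u(p)=\max G_p$, and compute $R(p)=\min_{q\in P}(u(q)+|p-q|)$. If $R(p)\notin G_p$ for some $p$, lower $u(p)$ to the largest element of $G_p$ below $R(p)$, and repeat. By induction, every admissible function is at most $u$, and hence at most $R$. In particular the required element always exists. Each $u(p)$ descends through right endpoints of intervals, so after $O(n^2)$ rounds $R$ is admissible and greatest.

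Extend it by $R(x)=\min_{p}(R(p)+|x-p|)$. Then $R\ge d_P$. As this is the largest $1$-Lipschitz extension, $R\ge\sqrt\eps f_M^1$ on $\R^k$ for every manifold model $M$.

\emph{The coarsest manifold.} Apply Lemma~\ref{lem:glue} with $\delta=2\theta$, and put $h=R/500\le f^1_{M^*}$. For every manifold model $M$ we have $|d_P-d_M|\le2\eps f^1_M\le2\sqrt\eps R$. So there is a rational $\eps'=O(\sqrt\eps)$, depending only on $d$ and $\eps$, with
\[
|d_P-d_{M^*}|\le\eps'h\qquad\text{and}\qquad|d_M-d_{M^*}|\le\eps'h .
\]
This proves the first claim. For small $\eps_0$, Theorem~\ref{thm:main} applies with the constants $(1,\eps')$. By Proposition~\ref{prop:ideal}, $I(M^*)=\{z\in L:r_z<h(z)/3\}$. This ideal is computable, and we return its balls.
\end{proof}

Call a $d$-manifold $M$ \emph{unambiguous} if every $d$-manifold that is a $(1,C\sqrt\eps)$-model of $M$ is homotopy equivalent to $M$. This is a property of $M$ alone. By Theorem~\ref{thm:manifold}, the homotopy type of an unambiguous manifold is recovered from \emph{every} noisy adaptive $\eps$-sample, with no length scale supplied. Up to the sampling constant, such a hypothesis cannot be avoided. If $M$ has a $(1,C\sqrt\eps)$-model $M'$ of another homotopy type, then both are $(1,2C\sqrt\eps)$-models of any sufficiently dense finite subset of $M$.

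The next criterion shows that unambiguous manifolds can have arbitrarily small reach relative to their diameter. It covers, with one value of $\beta$, two unit spheres joined by a narrow double cone whose waist is rounded at an arbitrarily small scale. The proof is in Appendix~\ref{app:missing}.

\begin{proposition}\label{prop:unamb}
Let $M$ be a connected $d$-manifold, $f=f_M^1$ and $\beta\ge1$. Suppose that $\max_Mf\ge\diam(M)/\beta$, and that for each $x\in M$ there is $c\in\Ax_{1/2}(M)$ with $|x-c|\le\beta f(x)$ and $d_M(c)\ge f(x)/\beta$. If $C\sqrt\eps\le1/(300\beta^2)$, then $M$ is unambiguous.
\end{proposition}

\section{Limits and discussion}\label{sec:limits}

A global scale parameter produces a chain of candidates. For adaptive samples no restricted class of posets suffices, even without noise. The proofs of the next two results are in Appendix~\ref{app:examples}.

\begin{theorem}\label{thm:universal}
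Fix $\mu\le1/3$ and $\eps$ as in Assumption~\ref{ass}.
\begin{enumerate}
\item Every nonempty finite poset, with a greatest element added, is the poset of features of some $P\subset\mathbb Q^3$.
\item There are arbitrarily large sets of $n$ points in $\mathbb Q^3$ whose $(\mu,\eps)$-models have $2^{n^{\Omega(1)}}$ homotopy types.
\item Given $P\subset\mathbb Q^3$ and an integer $\chi$, it is NP-hard to decide whether $P$ has a $(\mu,\eps)$-model of Euler characteristic $\chi$.
\end{enumerate}
\end{theorem}

For globally dense samples, a positive weak feature size is enough to infer the homology of small offsets~\cite{CO08}. One might therefore hope to sample only with respect to the weak local feature size, the distance to the critical set $\{g_X=0\}$, which is the upper end of the sandwich in~\cite{DDW}. For compact sets this fails even if the critical set is given.

\begin{proposition}\label{prop:wlfs}
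For every $\eps>0$ there are compact semialgebraic sets $X,X'\subset\R^2$ with different numbers of components and the same critical set $Z$, at positive distance from both, and a finite $P\subset X\cap X'$ with $d_P\le\eps\dist(\cdot,Z)$ on $X\cup X'$.
\end{proposition}

\paragraph*{Extensions.}
{\bf Outliers:} The {\sc Declutter} algorithm takes one integer parameter. It turns an $\eta$-adaptive noisy sample in the sense of~\cite{BDWW}, which may contain outliers, into a set at adaptive Hausdorff distance at most $7\eta$ from $X$~\cite[Theorem~3.7]{BDWW}. If the feature size is $f^\mu_X$ and $8\eta\le\eps$, then $X$ is a $(\mu,\eps)$-model of the output, and Theorem~\ref{thm:main} applies.

{\bf Constants:} We have not optimized the constants, and they are far from practical. We do not know whether $\eps=O(\mu^4)$ is necessary, whether the exponent in the running time must depend on $\mu$, or whether $\sqrt\eps$ can be replaced by $\eps$ in Theorem~\ref{thm:manifold}.

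\begin{thebibliography}{99}\small
\bibitem{AB99} N.~Amenta and M.~Bern. Surface reconstruction by Voronoi filtering. \emph{Discrete Comput. Geom.} 22 (1999).
\bibitem{BC08} M.~B\u adoiu and K.~L.~Clarkson. Optimal core-sets for balls. \emph{Comput. Geom.} 40 (2008).
\bibitem{BDWW} M.~Buchet, T.~K.~Dey, J.~Wang and Y.~Wang. Declutter and resample: towards parameter free denoising. arXiv:1511.05479.
\bibitem{CS} N.~J.~Cavanna and D.~R.~Sheehy. Adaptive metrics for adaptive samples. arXiv:1807.08208.
\bibitem{CCL09} F.~Chazal, D.~Cohen-Steiner and A.~Lieutier. A sampling theory for compact sets in Euclidean space. \emph{Discrete Comput. Geom.} 41 (2009).
\bibitem{CL08} F.~Chazal and A.~Lieutier. Smooth manifold reconstruction from noisy and non-uniform approximation with guarantees. \emph{Comput. Geom.} 40 (2008).
\bibitem{CO08} F.~Chazal and S.~Oudot. Towards persistence-based reconstruction in Euclidean spaces. \emph{Proc. SoCG}, 2008. arXiv:0712.2638.
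\bibitem{DDW} T.~K.~Dey, Z.~Dong and Y.~Wang. Parameter-free topology inference and sparsification for data on manifolds. \emph{Proc. SODA}, 2017. arXiv:1505.06462.
\bibitem{DGRS} T.~K.~Dey, J.~Giesen, E.~A.~Ramos and B.~Sadri. Critical points of the distance to an epsilon-sampling of a surface and flow-complex-based surface reconstruction. \emph{Proc. SoCG}, 2005.
\bibitem{FIKLN} C.~Fefferman, S.~Ivanov, Y.~Kurylev, M.~Lassas and H.~Narayanan. Reconstruction and interpolation of manifolds I: the geometric Whitney problem. arXiv:1508.00674.
\bibitem{FMN} C.~Fefferman, S.~Mitter and H.~Narayanan. Testing the manifold hypothesis. \emph{J. Amer. Math. Soc.} 29 (2016).
\bibitem{FR02} S.~Funke and E.~A.~Ramos. Smooth-surface reconstruction in near-linear time. \emph{Proc. SODA}, 2002.
\bibitem{GW04} J.~Giesen and U.~Wagner. Shape dimension and intrinsic metric from samples of manifolds. \emph{Discrete Comput. Geom.} 32 (2004).
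\bibitem{Grove} K.~Grove. Critical point theory for distance functions. \emph{Proc. Sympos. Pure Math.} 54 (1993).
\bibitem{GO08} L.~J.~Guibas and S.~Oudot. Reconstruction using witness complexes. \emph{Discrete Comput. Geom.} 40 (2008).
\bibitem{JC95} P.~Jeavons and M.~Cooper. Tractable constraints on ordered domains. \emph{Artificial Intelligence} 79 (1995).
\bibitem{KSCRW} J.~Kim, J.~Shin, F.~Chazal, A.~Rinaldo and L.~Wasserman. Homotopy reconstruction via the \v Cech complex and the Vietoris--Rips complex. \emph{Proc. SoCG}, 2020.
\bibitem{KTK} M.~K.~Kozlov, S.~P.~Tarasov and L.~G.~Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20 (1980).
\bibitem{Lieu04} A.~Lieutier. Any open bounded subset of $\R^n$ has the same homotopy type as its medial axis. \emph{Computer-Aided Design} 36 (2004).
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
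\bibitem{Sch00} A.~Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. \emph{J. Combin. Theory Ser. B} 80 (2000).
\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app:missing}

We use two standard facts about a point $x\notin A$. The one-sided derivative of $d_A$ in a direction $u$ is $\min_{a\in\Pi_A(x)}\langle u,x-a\rangle/d_A(x)$. If $g_A(x)>0$, this minimum equals $g_A(x)$ for the unit vector pointing to $x$ from its projection onto $\conv\Pi_A(x)$.

\paragraph{Proof of Lemma~\ref{lem:slope}.}
By compactness, the hypothesis holds with some $\nu'\in(0,\nu)$. So $d_A(y)-\nu'|y-x|$ attains its maximum over $B(x,t)$ at an interior point $y$, and $d_A(y)\ge d_A(x)>0$. For small $v$ we have $d_A(y+v)-d_A(y)\le\nu'|v|$. Hence $g_A(y)\le\nu'$. \qed

\paragraph{Proof of Lemma~\ref{lem:stable}.}
Put $t=\nu r/2$. For $|y-z|=t$, inequality~\eqref{eq:concave} gives $d_A(y)-d_A(z)\le3\nu t/4$. Therefore $d_{A'}(y)-d_{A'}(z)<3\nu t/4+\nu^2r/8=\nu t$. Also $d_{A'}(z)>0$. Lemma~\ref{lem:slope} gives a point of $\Ax_\nu(A')$ within $t$ of $z$, so $f^\nu_{A'}(z)\le2t+d_{A'}(z)\le3r$. \qed

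\paragraph{Proof of Lemma~\ref{lem:flow}.}
Choose $\lambda<\nu'<\nu$, where $\lambda$ bounds the Lipschitz constants, and let $W=\{s_0\le d_A\le s_1\}\setminus A$. At each $x\in W$ some unit vector $u$ satisfies $\langle u,x-a\rangle>\nu'd_A(x)$ for all $a\in\Pi_A(x)$. By upper semicontinuity of $\Pi_A$, the same $u$ works near $x$. A partition of unity gives a smooth field $V$ on $\R^k\setminus A$, with $|V|\le1$, that satisfies this inequality on a neighborhood of $W$.

In that neighborhood, $d_A-s_0$ decreases along $-V$ at rate at least $\nu'-\lambda$, and so does $d_A-s_1$ if it is finite. Thus the trajectory from $x\in W$ stays in $W$ until it reaches $\{d_A\le s_0\}$, possibly as a limit point in $A$. This happens at a time
\[
T(x)\le(d_A(x)-s_0(x))/(\nu'-\lambda).
\]
Stop it there, and put $T=0$ on $\{d_A\le s_0\}$. Before stopping, trajectories depend continuously on their starting points. Once $d_A-s_0$ is small, the displayed bound and $|V|\le1$ make the remaining time and length uniformly small. So $T$ and the stopped flow are continuous. Flowing for time $tT(x)$, $0\le t\le1$, is the required deformation. \qed

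\paragraph{Proof of Proposition~\ref{prop:unamb}.}
Let the $d$-manifold $M'$ be a $(1,\eta)$-model of $M$, where $\eta\le1/(300\beta^2)$, and put $f'=f^1_{M'}$. The set $\Ax_1(M')$ meets $\conv M'$. Otherwise the nearest-point map would retract $\conv M'$ onto $M'$, which is not contractible. Hence $f'\le2\diam M'$ on $M'$, and $\diam M'\le\diam M+4\eta\diam M'$. It follows that $f'\le3\diam M$ on $M$, so $f'/f\le3\beta$ at some point of $M$.

Suppose $f'(x)=5\beta f(x)$ for some $x\in M$. Take $c$ from the hypothesis and put $r=d_M(c)\le\beta f(x)$. On $B(c,r/2)$ we have $|d_M-d_{M'}|\le2\eta f'\le13\eta\beta f(x)<r/16$. Lemma~\ref{lem:stable} gives $f'(c)\le3r$, so $f'(x)\le4\beta f(x)$, a contradiction. By connectedness, $f'<5\beta f$ on $M$. Passing to a nearest point of $M$ and using $d_M\le f$, we get $f'\le11\beta f$ on $\R^k$.

The scale $h=f'/(11\beta)$ is thus at most $\min(f,f')$, and $|d_M-d_{M'}|\le h/4$. Apply Lemma~\ref{lem:flow} with $\nu=1$ and the interleaving argument to
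\[
M\subseteq\{d_{M'}\le h/4\}\subseteq\{d_M\le h/2\}\subseteq\{d_{M'}\le3h/4\}.
\]
The second set deformation retracts onto $M'$, so $M\simeq M'$. \qed

\section{Gluing Planes at Varying Scales}\label{app:glue}

We prove Lemma~\ref{lem:glue}. Let $T_p$ be the given planes, and let $N_p$ be the orthogonal projection onto the normal space of $T_p$. Run the decimation of {\sc Realize} with the function $R$ and the ratio $1/100$ to obtain $Q\subseteq P$. For $q\in Q$, let $\psi_q\geq0$ be a rescaled copy of a fixed smooth radial bump, equal to $1$ on $B(q,R(q)/20)$ and supported in $B(q,R(q)/10)$. Let $W$ be the union of the open balls of radius $R(p)/50$ around the points $p\in P$. Then $\sum\psi_q\ge1$ on $W$. There we define
\[
\varphi_q=\psi_q\Big/\sum_{q'}\psi_{q'},\qquad A(x)=\sum_q\varphi_q(x)N_q,\qquad v(x)=\sum_q\varphi_q(x)N_q(x-q).
\]
Let $E(x)$ be the spectral projection of $A(x)$ for the eigenvalues above $1/2$, and set
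\[
M^*=\{x\in W: E(x)v(x)=0\}.
\]

\emph{Local form.} Fix $p\in P$ and normalize so that $p=0$ and $R(p)=1$. Let $D$ be the open ball of radius $1/50$. If the support of $\psi_q$ meets $D$, then $|q|<1/7$ and $6/7\le R(q)\le8/7$. These points $q$ are $1/120$-separated and lie within $\delta$ of $T_0$, so there are $O(1)$ of them. Hence the $\varphi_q$ have $C^2$ norm $O(1)$ on $D$, with derivatives measured in operator norm.

The disc $T_q\cap B(q,1/2)$ is within $O(\delta)$ of $P\cap B(0,1)$, and hence of $T_0$. This gives $\|N_q-N_0\|=O(\delta)$ and $|N_qq|=O(\delta)$. So $A-N_0$ and $v(x)-N_0x$ have $C^2$ norm $O(\delta)$ on $D$. The same holds for $E-N_0$, by the resolvent formula on the circle of radius $1/2$ around $1$. In particular $N_0$ is injective on the range of $E(x)$. Therefore $M^*\cap D$ is the zero set of
\[
N_0E(x)v(x)=N_0x+e(x),\qquad \|e\|_{C^2}=O(\delta).
\]
It lies within $O(\delta)$ of $T_0$, and it is a smooth $d$-dimensional submanifold. By the contraction principle and implicit differentiation, its part over the disc $T_0\cap B(0,1/60)$ is the graph of a function with $C^2$ norm $O(\delta)$.

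\emph{Closeness and compactness.} The local form gives $d_{M^*}\le O(\delta)R$ on $P$ and $d_P\le O(\delta)R$ on $M^*$. The set $M^*$ is closed in $W$ and lies in $\{d_P\le O(\delta)R\}$, a compact subset of $W$. So $M^*$ is a $d$-manifold, and~\eqref{eq:close} gives $|d_P-d_{M^*}|\le O(\delta)R$.

\emph{Feature size.} In the normalization above, let $|y|\le1/400$. All points of $M^*$ nearest to $y$ lie in $B(0,1/100)$, hence on the graph. The squared distance from $y$ to a point of the graph is a strictly convex function on the disc, so the nearest point is unique. Now let $c\in\Ax_1(M^*)$ and $p\in\Pi_P(c)$. We have shown that $d_P(c)>R(p)/400$, so $R(c)\le401d_P(c)$. Therefore $d_{M^*}(c)\ge d_P(c)-O(\delta)R(c)\ge R(c)/500$. As $R$ is $1$-Lipschitz, $f^1_{M^*}\ge R/500$. \qed

\section{Constructions}\label{app:examples}

\subsection*{Proof of Theorem~\ref{thm:universal}}

Let $\prec$ be a partial order on $\{1,\dots,s\}$. For each element $a$, let $T_a$ be the union of the row $[0,s]\times\{a\}\times\{0\}$, the column $\{a\}\times[0,s]\times\{1\}$, and the vertical edges $\{(b,a)\}\times[0,1]$ for $b\succeq a$. Prolong the rows so that all $T_a$ have the same integer length $\ell$. These are edge-disjoint trees in the unit grid. Two of them meet in one point if their labels are comparable, and are at distance at least $1$ otherwise. No three meet.

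Choose an integer $N\ge10/\eps$, so that $N>800\Lambda$. Let $\delta_a=N^{-j}$, where $j$ is the number of elements in a longest chain with least element $a$. Thus $a\prec b$ implies $\delta_b\ge N\delta_a$. Let $P$ consist of the sets $T_a\cap\delta_a\mathbb Z^3$ and all integer points of a lattice cube containing the trees. For an order ideal $J$ of $\prec$, put $Y_J=P\cup\bigcup_{a\in J}T_a$.

\medskip\noindent\emph{Claim. If $g_{Y_J}(c)\le1/3$ and $0<r=d_{Y_J}(c)<1/20$, then some $b\notin J$ satisfies $\delta_b/20\le r\le40\delta_b$ and $\dist(c,T_b)\le3r$.} We then say that $c$ has \emph{type} $b$.

\medskip
Suppose not, and let $D=B(c,3r)$. The unit edges of the trees that meet $D$ intersect pairwise, so they share an endpoint $o$. Each of them is contained in $Y_J$, or is sampled with spacing less than $r/40$, or else is \emph{coarse}, with spacing more than $20r$. A coarse edge contributes at most one point to $Y_J\cap D$. If at least two edges meet $D$, their points in $D$ are within $6r$ of $o$, so that point can only be $o$.

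Let $S$ be the union of the edges that meet $D$ and are not coarse. If there are none, then $Y_J\cap D$ is a single point and $g_{Y_J}(c)=1$, a contradiction. Otherwise $Y_J\cap D\subseteq S$, and every point of $S$ is within $r/80$ of $Y_J$. So $|d_S-d_{Y_J}|\le r/80$ on $B(c,r/2)$, and Lemma~\ref{lem:stable} with $\nu=2/3$ shows that $\Ax_{2/3}(S)\ne\emptyset$. But if $x$ has several nearest points in $S$, they lie on mutually orthogonal edges at a common distance from $o$, which is at most $|x-o|/\sqrt2$. Seen from $x$, they are all within angle $\pi/4$ of $o$. Hence $g_S(x)\ge1/\sqrt2>2/3$. This contradiction proves the claim.

\medskip\noindent\emph{The features.} By the claim with $J=\emptyset$, every lean point either has a type or is \emph{large}, meaning $r_z\ge1/20$. The midpoints of consecutive samples on $T_b$ are lean points of radius $\delta_b/2$. Adjacent ones force each other, so they all lie in one feature $C_b$. Any lean point of type $b$ and the nearest such midpoint also force each other, because $\Lambda\ge2^{12}$.

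A point $w$ forced by a point $z$ of type $b$ satisfies $|z-w|+r_w\le40\Lambda\delta_b<1/20$. So $w$ has a type $a$, with $\delta_a<N\delta_b$ and $\dist(T_a,T_b)<1$. This implies $a\preceq b$. Conversely, if $a\prec b$, a midpoint of $T_b$ next to $T_a\cap T_b$ forces a midpoint of $T_a$. So the features $C_b$ are distinct and are ordered by $\prec$.

A large point is within $r_z/2$ of the cube $\conv P$, so $r_z\le r_z/2+\sqrt3/2$, that is, $r_z\le\sqrt3$. In each unit cell of the cube, $d_{Y_J}$ is at most $1/\sqrt2$ on the boundary and at least $1/\sqrt2$ at the center. So it has an interior local maximum, where $g_{Y_J}=0$. For $J=\emptyset$, Proposition~\ref{prop:lean} then gives a large point within $1/2$ of every cell. A large point forces all lean points within distance $100$. Hence the large points form one feature, above all others. This proves the first assertion.

\medskip\noindent\emph{The models.} By the claim, $f=f^\mu_{Y_J}$ is positive. Let $a\in J$, $x\in T_a$ and $c\in\Ax_\mu(Y_J)$. There are three cases. Either $d_{Y_J}(c)\ge1/20$, or $c$ has a type $b\succ a$ and $d_{Y_J}(c)\ge N\delta_a/20$, or $c$ has a type incomparable with $a$ and $|x-c|>1/2$. Since $N\delta_a\le1$, we get
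\[
f(x)\ge N\delta_a/20\ge\delta_a/(2\eps)\ge d_P(x)/\eps .
\]
Thus $Y_J$ is a $(\mu,\eps)$-model, and $C_a\subseteq I(Y_J)$. For $b\notin J$, the midpoints on $T_b$ are critical points of $d_{Y_J}$, so they are not in $I(Y_J)$. The local maxima above give $f\le5$ at every large point, so by Proposition~\ref{prop:ideal} these are not in $I(Y_J)$ either. Hence $I(Y_J)=\bigcup_{a\in J}C_a$. By Theorem~\ref{thm:main}, every $(\mu,\eps)$-model of $P$ is contractible or is homotopy equivalent to some $Y_J$.

For the second assertion, take the disjoint union of the height-two posets with comparability graphs $K_{2,i+1}$, $i=1,\dots,t$. The number of sample points is polynomial in $t$. The trees of the $i$-th part form a connected graph with $b_1=i$, so the $2^t$ unions of parts give different homotopy types.

For the third, we reduce from the problem of finding a $j$-clique in a graph $H$ without isolated vertices. Order the vertices and edges of $H$ by incidence, with vertices below edges. Take $N$ larger also than $\binom j2$ and the number of edges. If $J$ contains $v$ vertices and $e$ edges, then
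\[
\chi(Y_J)=|P|-\ell(N^2v+Ne).
\]
Put $\chi=|P|-\ell(N^2j+N\binom j2)$, enlarging the cube if necessary so that $\chi\neq1$. A model of Euler characteristic $\chi$ exists exactly when some ideal has $v=j$ and $e=\binom j2$, that is, when $H$ has a $j$-clique. The construction has polynomial size. \qed

\subsection*{Proof of Proposition~\ref{prop:wlfs}}

Choose $\delta>0$ small in terms of $\eps$, and then $\theta>0$ much smaller than $\delta^2$. Let $w(x)=\theta(3+x)$. Let $\psi$ be a monotone, piecewise polynomial $C^2$ function with $\psi=0$ for $x\le-\delta$, $\psi=10\theta$ for $x\ge0$, and $|\psi''|=O(\theta/\delta^2)$. Let $Y$ be the square $[-2,2]^2$ with a channel and a horn removed, namely
\[
\{|y-\psi(x)|<w(x)\}\qquad\text{and}\qquad\{x>0,\ |y+10\theta|<\min(1,x/\delta)\,w(x)\}.
\]
Let $Y'$ be the mirror image of $Y$ in the $x$-axis. Add the plug $[1,2]\times[-2,0]$ to $Y$ and to $Y'$, and call the results $X$ and $X'$. They agree outside the square $D=[-\delta,\delta]^2$. The channel cuts $X$ into two components. In $X'$ it ends at the plug, and $X'$ is connected.

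Critical points lie in the convex hull, hence in the channel or the horn, and so within $5\theta$ of the set. Those with $|x|\ge1/2$ are therefore the same for $X$ and $X'$. We show that there are no others. By symmetry it suffices to consider $X$.

Let $c=(x_0,y_0)$ lie in the channel, with $|x_0|<1/2$. If a nearest point $a$ is on the upper wall, then $c-a$ is a positive multiple of $(\sigma,-1)$, where $\sigma$ is the slope of the wall at $a$. We have $\sigma-\psi'(x_0)\ge\theta-O(\theta^2/\delta^2)>0$. So $c-a$ has positive inner product with $(1,\psi'(x_0))$. The same holds for the lower wall, so $c$ is not critical. In the horn, both one-sided derivatives of the half-width are positive, and the same argument applies with the vector $(1,0)$.

Thus the critical set $Z$ is common to both sets, and $\dist(D,Z)\ge1/4$. Near $Z$ both sets are polygonal, so $Z$ is at positive distance from them. Every point of $D$ is within $2\delta$ of $X\cap X'$. If $\delta<\eps/16$, any sufficiently dense finite subset $P$ of $X\cap X'$ has the required property. \qed

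\end{document}
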